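# A penalty proof of the stability of conic programs under Jacobian uniqueness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a stability theorem of Yin and Zhang for finite dimensional conic programs with a $\mathcal C^2$-cone reducible constraint set. The data and their first two derivatives in the decision variable are assumed to be jointly continuous in that variable and a parameter. The theorem says that a Karush-Kuhn-Tucker (KKT) point satisfying constraint nondegeneracy, strict complementarity and the second order sufficient condition extends to a locally unique continuous family of KKT points. These points satisfy the same conditions and yield isolated local minimizers. Our proof minimizes one exact penalty function over a ball. It uses no derivative of a metric projection and no Jacobian of a KKT system.

**Key words.** $\mathcal C^2$-cone reducible sets; Jacobian uniqueness conditions; exact penalty function; augmented Lagrangian.

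**AMS Subject Classifications.** 90C31, 49K40, 49J53

## 1 Introduction

This note concerns the conic program

$$(\mathrm P):\quad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x)\in K. \tag{1.1}$$

Here $X$ and $Y$ are Euclidean spaces, $f:X\to\mathbb R$ and $G:X\to Y$ are of class $\mathcal C^2$, and $K\subset Y$ is closed and convex. With the Lagrangian $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, the KKT condition reads

$$\nabla_xL(x,\lambda)=0,\qquad \lambda\in\mathcal N_K(G(x)), \tag{1.2}$$

where the normal cone $\mathcal N_K(y)$ is empty for $y\notin K$. If (1.2) holds, then $(x,\lambda)$ is a *KKT point* and $x$ is *stationary*. We write $\Lambda(x)$ for the set of such $\lambda$.

For polyhedral $K$, the stability of KKT points under linear independence, strict complementarity and second order sufficiency goes back to Robinson [13] and Fiacco [9]. Robinson's theorem requires no differentiability in the parameter.

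For the second order cone and the semidefinite cone, strong regularity was characterized by Bonnans and Ramírez [4] and by Sun [17], respectively. Yin and Zhang [19] carried Robinson's theorem over to the semidefinite cone.

For $\mathcal C^2$-cone reducible $K$, the general theory is in Bonnans and Shapiro [5], and robust isolated calmness was characterized by Ding, Sun and Zhang [8]. Yang et al. [18] recently used the reduction to compute solution derivatives of convex conic programs. The result treated here is the extension of Robinson's theorem to this class by Yin and Zhang [20, Theorem 3.1]. They apply the implicit function theorem to an equation involving the metric projection $\Pi_K$. Their proof relies on a description of the directional derivative of $\Pi_K$ from [8] and on a semicontinuity theorem of Berge. It also relies on the differentiability of $\Pi_K$, which they assume and then verify for five families of sets (see [16] for the general question).

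The shortest alternative we know is to replace the reduced constraint by an equation and repeat the argument of [13]. One must then prove that the KKT matrix is nonsingular, apply a parametric implicit function theorem, show that the second order condition persists, and deduce local optimality from it. Our proof dispenses with these four steps. A single chain of inequalities, (3.12), shows that every nearby stationary point is the unique minimizer of a penalty function over a fixed ball. Existence and continuity then follow from compactness of the ball. Beyond elementary calculus and convexity, the only tool is the ordinary inverse function theorem, which is used once, to compute tangent sets.

The ingredients are known, and our contribution is the way they are combined. The formulas of Section 2 belong to the reduction calculus of [5, Section 3.4.4], and we include their proofs. The observation that an interior multiplier forces the reduced constraint to vanish is used in [20]. We take exact penalties from [12], the least squares multiplier from [11], and localization to a compact ball from [14]. Convexification by an augmented Lagrangian rests on Finsler's lemma [10] and is classical [3]. It is developed in [15, 2], and augmented Lagrangians were used for sensitivity analysis in [1, 6].

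Section 2 expresses the Jacobian uniqueness conditions in reduced form. Section 3 proves the theorem. Section 4 specializes it to particular sets, and Section 5 concludes.

## 2 Jacobian uniqueness conditions in reduced form

For a set $S$ and a point $s\in S$, put

$$\mathcal T_S(s):=\{h:\operatorname{dist}(s+th,S)=o(t)\text{ as }t\downarrow0\},$$

$$\mathcal T^2_S(s,h):=\{w:\operatorname{dist}(s+t_kh+\tfrac12t_k^2w,S)=o(t_k^2)\text{ for some }t_k\downarrow0\}.$$

We denote polar cones by $^\circ$, lineality spaces by $\operatorname{lin}$, and the support function of $S$ by $\sigma(\cdot,S)$. For convex $S$ we have $\mathcal T_S(s)^\circ=\mathcal N_S(s)$.

**Definition 2.1.** The set $K$ is *$\mathcal C^2$-cone reducible at* $y_0\in K$ if there are an open neighborhood $W$ of $y_0$, a pointed closed convex cone $Q$ in a Euclidean space $Z$, and a $\mathcal C^2$ mapping $\Xi:W\to Z$ such that $\Xi(y_0)=0$, $D\Xi(y_0)$ is onto, and $K\cap W=\Xi^{-1}(Q)$.

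**Definition 2.2.** A KKT point $(x,\lambda)$ of (P) satisfies the *Jacobian uniqueness conditions* if the following hold, where $y=G(x)$.

(i) Constraint nondegeneracy: $DG(x)X+\operatorname{lin}\mathcal T_K(y)=Y$.

(ii) Strict complementarity: $\Lambda(x)$ meets $\operatorname{ri}\mathcal N_K(y)$.

(iii) Second order sufficiency: every nonzero $d$ in the critical cone $C(x):=\{d:DG(x)d\in\mathcal T_K(y),\ Df(x)d\le0\}$ satisfies

$$\sup_{\lambda'\in\Lambda(x)}\Big\{\langle d,\nabla^2_{xx}L(x,\lambda')d\rangle-\sigma\big(\lambda',\mathcal T_K^2(y,DG(x)d)\big)\Big\}>0.$$

Fix a reduction at some $y_0\in K$, and shrink $W$ so that $D\Xi$ is onto throughout $W$. Since $Q$ is pointed, $Q^\circ$ has nonempty interior. Moreover,

$$\mu\in\operatorname{int}Q^\circ,\quad z\in Q,\quad\langle\mu,z\rangle\ge0\quad\Longrightarrow\quad z=0, \tag{2.3}$$

because $0\ge\langle\mu+\varepsilon z,z\rangle\ge\varepsilon\|z\|^2$ for small $\varepsilon>0$.

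**Lemma 2.1.** *Let $S$ be a subset of a Euclidean space that coincides near $s\in S$ with $\varphi^{-1}(Q)$, where $\varphi$ is $\mathcal C^2$ and $A:=D\varphi(s)$ is onto. Then*

$$\mathcal T_S(s)=A^{-1}\mathcal T_Q(\varphi(s)),\qquad \mathcal T_S(s)^\circ=A^*\mathcal N_Q(\varphi(s)).$$

*If $\varphi(s)=0$ and $Ah=0$, then $\mathcal T_S^2(s,h)=\{w:Aw+D^2\varphi(s)(h,h)\in Q\}$.*

**Proof.** Let $P$ be the orthogonal projection onto $\ker A$. By the inverse function theorem, $(\varphi,P)$ is a diffeomorphism near $s$, and it carries $S$ locally onto $Q\times\ker A$. Hence, for $s'$ near $s$, each of $\operatorname{dist}(s',S)$ and $\operatorname{dist}(\varphi(s'),Q)$ is at most a constant times the other. The formula for $\mathcal T_S(s)$ now follows from $\varphi(s+th)=\varphi(s)+tAh+o(t)$.

A vector polar to $\mathcal T_S(s)$ is orthogonal to $\ker A$, so it has the form $A^*\mu$. As $A$ is onto, $A^*\mu$ is polar to $\mathcal T_S(s)$ exactly when $\mu\in\mathcal N_Q(\varphi(s))$.

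Finally, if $\varphi(s)=0$ and $Ah=0$, then

$$\varphi(s+th+\tfrac12t^2w)=\tfrac12t^2\big(Aw+D^2\varphi(s)(h,h)\big)+o(t^2).$$

This gives the last formula, since $Q$ is a closed cone. □

For $x$ with $G(x)\in W$, write

$$g(x):=\Xi(G(x)),\qquad J(x):=Dg(x),\qquad \ell(x,\mu):=f(x)+\langle\mu,g(x)\rangle .$$

Such an $x$ is feasible exactly when $g(x)\in Q$. By Lemma 2.1 with $\varphi=\Xi$, the pair $(x,\lambda)$ is a KKT point if and only if there is a $\mu$ with

$$\lambda=D\Xi(G(x))^*\mu,\qquad\nabla f(x)+J(x)^*\mu=0,\qquad\mu\in\mathcal N_Q(g(x)). \tag{2.4}$$

At a local minimizer $x$, the vector $-\nabla f(x)$ is polar to the tangent cone of the feasible set. Lemma 2.1 with $\varphi=g$ therefore shows that

$$\text{a local minimizer }x\text{ with }G(x)\in W\text{ and }J(x)\text{ onto is stationary.} \tag{2.5}$$

**Lemma 2.2.** *Suppose that (2.4) holds and $g(x)=0$. Then $(x,\lambda)$ satisfies the Jacobian uniqueness conditions if and only if $J(x)$ is onto, $\mu\in\operatorname{int}Q^\circ$, and $\nabla^2_{xx}\ell(x,\mu)$ is positive definite on $\ker J(x)$.*

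**Proof.** Put $y=G(x)$, $A=D\Xi(y)$ and $J=J(x)=A\,DG(x)$. Lemma 2.1 gives $\mathcal T_K(y)=A^{-1}Q$ and $\mathcal N_K(y)=A^*Q^\circ$.

Since $Q$ is pointed, $\operatorname{lin}\mathcal T_K(y)=\ker A$, so (i) says that $J$ is onto. Assume this. Then (2.4) determines $\mu$, and $\Lambda(x)=\{\lambda\}$. Since $A^*$ is injective, (ii) says that $\mu\in\operatorname{int}Q^\circ$. Assume this too. By (2.4) and (2.3),

$$C(x)=\{d:Jd\in Q,\ \langle\mu,Jd\rangle\ge0\}=\ker J.$$

For $d\in\ker J$, put $h=DG(x)d$ and $q=D^2\Xi(y)(h,h)$. By Lemma 2.1 and the surjectivity of $A$,

$$\sigma\big(\lambda,\mathcal T^2_K(y,h)\big)=\sup\{\langle\mu,Aw\rangle:Aw+q\in Q\}=-\langle\mu,q\rangle .$$

The expression in (iii) is thus $\langle d,\nabla^2_{xx}L(x,\lambda)d\rangle+\langle\mu,q\rangle$. By the chain rule, this equals $\langle d,\nabla^2_{xx}\ell(x,\mu)d\rangle$. □

## 3 Perturbation analysis by an exact penalty

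Let $u$ range over a Banach space $\mathcal U$, and embed (P) in the family

$$(\mathrm P_u):\quad \min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad G(x,u)\in K. \tag{3.6}$$

Section 2 applies for each fixed $u$, and we append $u$ to its notation. Since $y=\Pi_K(y+\lambda)$ is equivalent to $\lambda\in\mathcal N_K(y)$, the KKT points of $(\mathrm P_u)$ are exactly the zeros of

$$F(x,\lambda,u):=\begin{bmatrix}\nabla_xL(x,\lambda,u)\\ G(x,u)-\Pi_K(G(x,u)+\lambda)\end{bmatrix}. \tag{3.7}$$

**Theorem 3.1.** *Let $f$, $G$ and their first and second partial derivatives in $x$ be continuous on $X\times\mathcal U$. Let $(x_0,\lambda_0)$ be a KKT point of $(\mathrm P_{u_0})$ satisfying the Jacobian uniqueness conditions, and let $K$ be $\mathcal C^2$-cone reducible at $y_0:=G(x_0,u_0)$.*

*Then there are open neighborhoods $M$ of $u_0$ and $V$ of $x_0$, and a continuous mapping $\mathcal Z=(x(\cdot),\lambda(\cdot))$ from $M$ to $N:=V\times Y$, such that $\mathcal Z(u_0)=(x_0,\lambda_0)$ and, for every $u\in M$:*

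*(i) $\mathcal Z(u)$ is the only KKT point of $(\mathrm P_u)$ in $N$, and the only zero of $F(\cdot,\cdot,u)$ in $N$;*

*(ii) $x(u)$ is a strict local minimizer of $(\mathrm P_u)$, and there is no other local minimizer in $V$;*

*(iii) $\mathcal Z(u)$ satisfies the Jacobian uniqueness conditions for $(\mathrm P_u)$.*

**Proof.** Let $\mu_0$ correspond to $\lambda_0$ in (2.4). By Lemma 2.2, $J_0:=J(x_0,u_0)$ is onto, $\mu_0\in\operatorname{int}Q^\circ$, and $H_0:=\nabla^2_{xx}\ell(x_0,\mu_0,u_0)$ is positive definite on $\ker J_0$.

Choose $r>0$ so that the closed ball of radius $r$ about $\mu_0$ lies in $Q^\circ$. Choose $c>0$ so that $H_0+cJ_0^*J_0\succ0$. If there were no such $c$, there would be unit vectors $d_k$ with $\langle d_k,H_0d_k\rangle+k\|J_0d_k\|^2\le0$. A cluster point $d$ would then satisfy $J_0d=0$ and $\langle d,H_0d\rangle\le0$, which is impossible.

Near $(x_0,u_0)$, define a penalty function and an augmented Lagrangian by

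$$\theta(x,u):=\ell(x,\mu_0,u)+r\|g(x,u)\|,\qquad \ell_c(x,\mu,u):=\ell(x,\mu,u)+\tfrac c2\|g(x,u)\|^2 .$$

For $z\in Q\setminus\{0\}$ we have $\langle\mu_0,z\rangle+r\|z\|=\langle\mu_0+rz/\|z\|,z\rangle\le0$. Hence

$$\theta(x,u)\le f(x,u)\quad\text{whenever }g(x,u)\in Q. \tag{3.8}$$

Wherever $g=0$, we have

$$\theta=\ell_c=f,\qquad\nabla_x\ell_c=\nabla_x\ell,\qquad\nabla^2_{xx}\ell_c=\nabla^2_{xx}\ell+cJ^*J. \tag{3.9}$$

Wherever $J$ is onto, the function $m:=-(JJ^*)^{-1}J\nabla_xf$ is continuous in $(x,u)$, and

$$\nabla_xf(x,u)+J(x,u)^*\mu=0\quad\Longrightarrow\quad\mu=m(x,u). \tag{3.10}$$

In particular, $m(x_0,u_0)=\mu_0$.

Now choose a closed ball $B$ centered at $x_0$ and an open neighborhood $M_0$ of $u_0$ such that, for all $x,x'\in B$ and $u\in M_0$,

$$\begin{aligned}
&\text{(a)}\quad G(x,u)\in W\text{ and }J(x,u)\text{ is onto},\\
&\text{(b)}\quad \|m(x,u)-\mu_0\|+\tfrac c2\|g(x',u)\|<r,\\
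&\text{(c)}\quad \nabla^2_{xx}\ell_c(x',m(x,u),u)\succ0 .
\end{aligned} \tag{3.11}$$

This is possible because these conditions are open and hold at $(x,x',u)=(x_0,x_0,u_0)$. Let $V:=\operatorname{int}B$. For $u\in M_0$, let $\Sigma(u)$ be the set of minimizers of $\theta(\cdot,u)$ over $B$. It is nonempty by compactness.

*Step 1. If $x\in B$ is stationary for $(\mathrm P_u)$, then $g(x,u)=0$ and $\Sigma(u)=\{x\}$.*

Take $\mu$ from (2.4). By (3.10) and (b), $\mu=m(x,u)\in\operatorname{int}Q^\circ$. Since $Q$ is a cone, $\mu\in\mathcal N_Q(g(x,u))$ implies $\langle\mu,g(x,u)\rangle=0$. So $g(x,u)=0$ by (2.3).

By (3.9), $x$ is a critical point of $\ell_c(\cdot,\mu,u)$, and by (c) this function is strictly convex on $B$. Hence, for all $x'\in B\setminus\{x\}$,

$$\theta(x',u)\ \ge\ \ell_c(x',\mu,u)\ >\ \ell_c(x,\mu,u)\ =\ \theta(x,u). \tag{3.12}$$

The first inequality follows from (b): with $z=g(x',u)$, the difference of its two sides is at least $\big(r-\|\mu-\mu_0\|-\tfrac c2\|z\|\big)\|z\|\ge0$.

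*Step 2. Every $x\in\Sigma(u)\cap V$ is stationary for $(\mathrm P_u)$.*

Suppose that $z:=g(x,u)\ne0$. Then $\theta(\cdot,u)$ is differentiable at $x$, and its gradient vanishes:

$$\nabla_xf(x,u)+J(x,u)^*\big(\mu_0+rz/\|z\|\big)=0 .$$

By (3.10), $\|m(x,u)-\mu_0\|=r$, contrary to (b). So $g(x,u)=0$, and $x$ is feasible. By (3.8), every feasible $x'\in B$ satisfies

$$f(x,u)=\theta(x,u)\le\theta(x',u)\le f(x',u). \tag{3.13}$$

Thus $x$ is a local minimizer, and it is stationary by (2.5).

*Step 3. Existence, uniqueness and continuity.*

Since $\theta$ is continuous, if $u_k\to u$ in $M_0$ and $x_k\in\Sigma(u_k)$, then every cluster point of $(x_k)$ lies in $\Sigma(u)$. Step 1 gives $\Sigma(u_0)=\{x_0\}$. As $B$ is compact, it follows that $\Sigma(u)\subset V$ for all $u$ in some open neighborhood $M\subset M_0$ of $u_0$.

For $u\in M$, Step 2 provides a stationary point $x(u)\in V$. By Step 1, $\Sigma(u)=\{x(u)\}$ and there is no other stationary point in $B$. The cluster point property and the compactness of $B$ now show that $x(\cdot)$ is continuous on $M$. By (2.4) and (3.10), the only multiplier at $x(u)$ is

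$$\lambda(u):=D\Xi(G(x(u),u))^*\,m(x(u),u),$$

which is also continuous. We have $\mathcal Z(u_0)=(x_0,\lambda_0)$, and (i) is proved.

*Step 4. Assertions (ii) and (iii).*

For $x=x(u)$ and feasible $x'\in B\setminus\{x\}$, the middle inequality in (3.13) is strict, so $x(u)$ is a strict local minimizer. Any local minimizer in $V$ is stationary by (2.5), and hence equals $x(u)$. This proves (ii).

At $x=x(u)$ and $\mu=m(x,u)$, Step 1 gives $g(x,u)=0$ and $\mu\in\operatorname{int}Q^\circ$, while $J(x,u)$ is onto by (a). By (3.9) and (c) with $x'=x$, the Hessian $\nabla^2_{xx}\ell(x,\mu,u)$ is positive definite on $\ker J(x,u)$. Lemma 2.2 gives (iii). □

**Remark 3.1.** The smoothness hypothesis of [20] is worded as joint continuity of the second partial derivatives in $x$. We read it as including the lower orders, as the use of the implicit function theorem there also requires. Without this reading the statement fails: take $K=Y$ and $f(x,u)=(x-b(u))^2$ with $b$ discontinuous at $u_0$.

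## 4 About specific $\mathcal C^2$-cone reducible sets

Theorem 3.1 asks nothing of the closed convex set $K$ beyond reducibility at one point, so there is no assumption on $\Pi_K$ to verify case by case. We indicate what the construction becomes in the usual examples.

**Nonlinear programming.** Let $K=\{0\}_q\times\mathbb R^p_-$, and let $I$ index the active inequalities. Take $\Xi$ to be the projection onto the equality coordinates and the coordinates in $I$, so that $Q=\{0\}_q\times\mathbb R^I_-$. For $r$ one may take the smallest multiplier of an active inequality, or any positive number if $I$ is empty. The identity $g(x(u),u)=0$ says that the active constraints remain active.

**Semidefinite programming.** Let $K=S^p_+$, and choose an orthonormal basis in which $y_0=\operatorname{diag}(E,0)$ with $E\succ0$. Take $\Xi(y)=y_{22}-y_{21}y_{11}^{-1}y_{12}$ on the set where $y_{11}\succ0$, and let $Q$ be the semidefinite cone of the size of $y_{22}$. Then $\lambda_0=\operatorname{diag}(0,\mu_0)$ with $\mu_0\prec0$. If $y_0$ is singular, one may take for $r$ the smallest eigenvalue of $-\mu_0$. The identity $g(x(u),u)=0$ says that $G(x(u),u)$ has the same rank as $y_0$.

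**Second order and matrix cone programming.** The second order cone is $\mathcal C^2$-cone reducible [4]. So are the epigraphs of the Ky Fan $k$-norms [7], which include the spectral and nuclear norms. Theorem 3.1 applies directly to these sets and to their finite products.

## 5 Conclusion

Near a KKT point satisfying the Jacobian uniqueness conditions, the stationary points of a $\mathcal C^2$-cone reducible program are exactly the minimizers of one exact penalty function over a fixed ball. This remains true under small perturbations that are continuous together with their first two derivatives in $x$. Compactness gives existence and continuity of the perturbed solution. Strict convexity of an augmented Lagrangian gives its uniqueness and the second order condition. This proves the theorem of Yin and Zhang without their differentiability assumption on the metric projection.
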